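\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\bs}{\beta^*}
\newcommand{\sw}{\mathrm{swap}}

\title{A Short Proof of the Debiasing Theorem in Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expansion behind Yao's confidence intervals for sparse phase retrieval. The remainder is expressed through a single product of four Gaussian linear forms. Its mean takes one line to compute, and its fluctuation is handled by an elementary scalar inequality. No matrix concentration, support recovery or perturbation of the inverse information matrix is needed. The rate stated in Yao's 2020 preprint omits one term, and we show that it is false in general. We restore that term and prove the theorem for the same estimator, with the same failure probability and a remainder that vanishes under the same assumptions. For sparsity $s\le p^{1-\gamma}$ in dimension $p$, the proof also gives the originally stated rate in every regime in which that rate is true.
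\end{abstract}

\section{Introduction}

In phase retrieval one observes the intensities of linear measurements of a signal, as in crystallography and optical imaging. We consider the real Gaussian model
\begin{equation}\label{model}
y_j=(x_j^T\beta)^2+\varepsilon_j,
\end{equation}
where the $x_j\sim N(0,I_p)$ and $\varepsilon_j\sim N(0,\sigma^2)$ are all independent, and $\beta\in\mathbb{R}^p$ has $s\ge1$ nonzero coordinates.

Most work on (\ref{model}) concerns point estimation. Wirtinger flow \cite{CLS} runs gradient descent from a spectral starting point on
\begin{equation}\label{objective}
f(b)=\frac1{4n}\sum_{j=1}^n\big[(x_j^Tb)^2-y_j\big]^2 .
\end{equation}
Thresholded Wirtinger flow (TWF) \cite{CLM} adapts it to sparse signals and essentially attains the minimax lower bound of \cite{LM}.

Confidence intervals also require a limiting distribution. In sparse linear regression it is obtained by adding a correction to a biased initial estimator \cite{ZZ,GBRD}, and a related construction exists for single-index models \cite{EBR}. For phase retrieval in fixed dimension, \cite{LRZ} proves asymptotic normality under the absolute loss. The work closest to ours is that of Yao \cite{Yao}, who corrects TWF on an independent half of the data. Its main result, Theorem 3.1, states that the error of the corrected estimator is an explicit noise average plus a small remainder. Throughout, \cite{Yao} means the preprint of September 2020. We have not compared it with the text of the journal version \cite{Yao22}.

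The only earlier proof that we know is the one in \cite{Yao}. It expands the error into six terms, locates the support of the TWF iterate, applies a matrix concentration lemma from \cite{CLM} four times, and compares the inverse information matrices at the estimate and at the signal. We replace all of this by the identity (\ref{identity}) and one application of a scalar inequality, which we prove in a few lines. The simplification comes from leaving the difference of squares in factored form and computing its mean at the initial estimator, where the cancellation is exact.

The estimators and the form of the expansion are Yao's. Conditioning on one half of the data, and separating a second-order bias from a centered average, is standard for one-step estimators; see \cite{DML} and \cite[Lemma 1]{Kennedy}. The Chebyshev bound used in that argument is too weak at failure probability $1/n$, so we use the truncation method of Fuk and Nagaev \cite{FN}. Our contribution is the short proof that these ideas give here, together with the correction of the rate and a matching lower bound for the missing term.

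Section 2 recalls the estimators. Section 3 states the results and compares them with those of \cite{Yao}. Section 4 discusses their scope, and Section 5 contains the proofs.

\section{Methodology}

The data are two independent halves, each consisting of $n\ge3$ observations from (\ref{model}), with $p\ge2$. We fix a coordinate $k$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|V\|_{L^q}=(\E|V|^q)^{1/q}$.

\subsection{The initial estimator}

Let $\tb$ be computed from the first half. Since $\beta$ is identifiable only up to sign, the target $\bs$ is the element of $\{\beta,-\beta\}$ nearer to $\tb$. Put $\Delta=\tb-\bs$. The hypothesis of Yao's theorem is that TWF has been run until the event
\begin{equation}\label{event}
\cE=\bigg\{\|\Delta\|\le\frac{C_0\sigma}{\|\beta\|}\sqrt{\frac{s\log p}{n}}\bigg\}
\end{equation}
holds, where $C_0$ is an absolute constant. The expansion needs no other property of TWF.

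\subsection{The bias correction}

For $x\sim N(0,I_p)$, rotation invariance and the fourth moment of a standard normal give
\begin{equation}\label{H}
H(b):=\E\big[(x^Tb)^2xx^T\big]=\|b\|^2I+2bb^T .
\end{equation}
The eigenvalues of $H(b)$ are $\|b\|^2$ and $3\|b\|^2$. For $b\ne0$ define
\begin{equation}\label{w}
w(b)=-\tfrac12H(b)^{-1}e_k,\qquad\text{so that}\qquad
\frac1{6\|b\|^2}\le\|w(b)\|\le\frac1{2\|b\|^2}.
\end{equation}
Yao's estimator is
\begin{equation}\label{estimator}
\hat\beta_k=\tb_k+w(\tb)^T\nabla f(\tb)
=\tb_k+\frac1n\sum_{j=1}^n\big[(x_j^T\tb)^2-y_j\big](x_j^T\tb)\big(x_j^Tw(\tb)\big),
\end{equation}
where the sum runs over the second half. Its noise term and its remainder are
\begin{equation}\label{ZR}
Z_k=-\frac1{\sqrt n}\sum_{j=1}^n\varepsilon_j(x_j^T\tb)\big(x_j^Tw(\tb)\big),
\qquad R_k=\sqrt n(\hat\beta_k-\bs_k)-Z_k .
\end{equation}
Given the first half, $Z_k$ has mean zero and variance $\sigma^2\tau(\tb)^2$, where
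\begin{equation}\label{tau}
\tau(b)^2=w(b)^TH(b)w(b)=\tfrac14e_k^TH(b)^{-1}e_k\in\Big[\frac1{12\|b\|^2},\frac1{4\|b\|^2}\Big].
\end{equation}

\subsection{Data swap}

Each half $i\in\{1,2\}$ yields an initial estimator $\tb_i$. We replace $\tb_2$ by $-\tb_2$ if $\tb_1^T\tb_2<0$, so that both estimate the same signed signal, and define $\bs$ from $\tb_1$. Correcting $\tb_i$ on the other half gives $\hat\beta_{ik}$, $Z_{ik}$ and $R_{ik}$. With $\tau_i=\tau(\tb_i)$, set
\[
a=\frac{\tau_2^2}{\tau_1^2+\tau_2^2},\qquad
\hat\beta_k^{\sw}=a\hat\beta_{1k}+(1-a)\hat\beta_{2k},\qquad
\tau_{\sw}^2=\frac{\tau_1^2\tau_2^2}{\tau_1^2+\tau_2^2}.
\]

\section{Theoretical Result}

The main theorem holds for any initial estimator, in any dimension and at any sparsity.

\begin{theorem}\label{main}
Let $1\le L\le\log n$. On the event $\|\Delta\|\le\|\beta\|/2$,
\begin{equation}\label{mainbound}
\PP\bigg\{|R_k|\le\frac{3\sqrt n\,\|\Delta\|^2}{\|\beta\|}+1250\,\|\Delta\|\sqrt L\ \bigg|\ \text{first half}\bigg\}\ge1-e^{-L}.
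\end{equation}
\end{theorem}

For the rest of this section the initial estimator is TWF, and we adopt the assumptions of \cite{Yao}:
\begin{gather}
n\ge K\big(1+\sigma/\|\beta\|^2\big)^2s^2\log(np),\label{A1}\\
\log p=o(\sqrt{ns}),\label{A2}\\
\|\beta\|\asymp\sqrt s,\qquad\sigma\asymp1.\label{A3}
\end{gather}
Here $K\ge\max\{1,4C_0^2\}$ is a sufficiently large absolute constant. Condition (\ref{A3}) is written $\|\beta\|=O(\sqrt s)$ in \cite{Yao}, but it is used there in the form above: $\sqrt s$ is substituted for $\|\beta\|$ in denominators, and $\sigma$ is absorbed into the constants. Our constants may depend on those implicit in (\ref{A3}).

Theorem 3.1 of \cite{Yao} asserts that, for some constants $C_1,\dots,C_4,M$,
\begin{equation}\label{stated}
\PP\{|R_k|\le\epsilon_n'\}\ge1-\epsilon_n'',
\end{equation}
where
\begin{align*}
\epsilon_n'&=C_1\frac{(\log p)^{3/2}}{sn}+C_2\frac{(\log p)^2}{(sn)^{3/2}}+C_3\frac{\log p}{\sqrt{sn}}+C_4\frac{\sqrt n}{p^2},\\
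\epsilon_n''&=\frac{50}n+10e^{-s}+\frac{M\log n}{np^2}.
\end{align*}
Most of $\epsilon_n''$ accounts for the failure of the hypothesis (\ref{event}). Indeed, we run TWF for $\lfloor M\log n\rfloor$ iterations with $M$ large, so that the geometric term in Theorem \ref{twf} is absorbed into $C_0$ and
\begin{equation}\label{PE}
\PP(\cE^c)\le\epsilon_n''-4/n .
\end{equation}
Write $\ell=\min\{s,\log n\}$.

\begin{corollary}\label{cor}
Assume (\ref{A1})--(\ref{A3}).

\textbf{(i)} For some constant $C$,
\begin{equation}\label{corrected}
\PP\{|R_k|\le\epsilon_n\}\ge1-\epsilon_n'',\qquad\text{where}\quad
\epsilon_n:=C\bigg(\frac{\log p}{\sqrt{sn}}+\sqrt{\frac{\log p\,\log n}{n}}\bigg)\to0 .
\end{equation}

\textbf{(ii)} If $s\log n=O(\log p)$ or $n\ge p^2\log p$, then (\ref{stated}) holds as stated.

\textbf{(iii)} Conditionally on its hypothesis $\cE$, (\ref{stated}) holds whenever
\begin{equation}\label{criterion}
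\sqrt{\ell\log p/n}=O(\epsilon_n').
\end{equation}
It then also holds unconditionally with $11e^{-s}$ in place of $10e^{-s}$.
\end{corollary}

The next result shows that the second term of (\ref{mainbound}) cannot be dropped.

\begin{proposition}\label{lower}
Fix $\gamma\in(0,1)$. Let $\sigma=1$, $s\to\infty$ and $s\le p^{1-\gamma}$, and assume (\ref{A1}) with $\|\beta\|^2=s$. There is $c=c(\gamma)>0$ such that, for all large $n$, some $s$-sparse signal of norm $\sqrt s$ satisfies
\[
\PP\Big(\cE\cap\big\{|R_k|>c\sqrt{\ell\log p/n}\big\}\Big)\ge\tfrac1{10}e^{-\ell/4}.
\]
Moreover $\epsilon_n''=o(e^{-\ell/4})$.
\end{proposition}

\textbf{Remark 3.1.} If (\ref{criterion}) fails, then along a subsequence $\epsilon_n'=o(\sqrt{\ell\log p/n})$. The $C_3$ term then forces $s\ell/\log p\to\infty$, and hence $s\to\infty$. Thus, for $s\le p^{1-\gamma}$, the bound (\ref{stated}) holds given $\cE$, uniformly over signals, \emph{if and only if} (\ref{criterion}) holds. For example, $n=s^4$ and $p=s^5$ satisfy (\ref{A1}) and (\ref{A2}), while
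\[
\epsilon_n'\asymp s^{-3}\log s,\qquad\sqrt{\ell\log p/n}\asymp s^{-2}\log s .
\]
Here (\ref{stated}) is false for every choice of constants, with or without conditioning on $\cE$.

\textbf{Remark 3.2.} The term is lost in \cite{Yao} when the matrix concentration lemma, which requires $n\ge C(\delta)s\log s$, is used with tolerance $\delta=p^{-2}$. In the direction of the signal, that lemma asserts $|n^{-1}\sum_jg_j^4-3|\le\delta$ with high probability, for independent standard normals $g_j$. By the central limit theorem this needs $n\gtrsim\delta^{-2}=p^4$, which the assumptions do not imply. In that range Corollary \ref{cor}(ii) gives (\ref{stated}) unchanged.

The confidence intervals in parts (i) and (ii) of \cite[Theorem 3.2]{Yao} carry over with the corrected remainder.

\begin{theorem}\label{swap}
Assume (\ref{A1})--(\ref{A3}), and let $\bar\epsilon_n=C'(\epsilon_n+\log n/\sqrt{sn})$ for a large constant $C'$.

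\textbf{(i)} With probability at least $1-2\epsilon_n''$,
\[
\big|\sqrt n(\hat\beta_k^{\sw}-\bs_k)-aZ_{1k}-(1-a)Z_{2k}\big|\le\epsilon_n .
\]

\textbf{(ii)} For every $r>0$, with $\Phi$ the standard normal distribution function,
\[
\PP\big\{\sqrt n\,|\hat\beta_k^{\sw}-\bs_k|\le r\sigma\tau_{\sw}+\bar\epsilon_n\big\}\ge2\Phi(r)-1-2\epsilon_n''.
\]
If also $s\to\infty$ and $\log p=o(\sqrt n)$, the coverage of $\hat\beta_k^{\sw}\pm r\sigma\tau_{\sw}/\sqrt n$ tends to $2\Phi(r)-1$.
\end{theorem}

\section{Discussion}

Once the data are split, every direction in the remainder is fixed before the second half is seen. This is why a scalar inequality suffices, and why sparsity matters only through the size of $\|\Delta\|$. The proof of Theorem \ref{main} does not use the distribution of the noise. It is also unchanged if $e_k$ is replaced by any fixed unit vector, so it covers dense linear combinations of the coordinates.

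The Gaussian design is used in an essential way through (\ref{H}), and we make no claim about Fourier measurements. Our results concern one linear functional at a time. We do not address the simultaneous statements in part (iii) of \cite[Theorem 3.2]{Yao}.

\section{Proofs}

The only tool for Theorem \ref{main} is the following inequality of Fuk--Nagaev type.

\begin{lemma}\label{scalar}
If $V_1,\dots,V_n$ are i.i.d.\ with mean zero and $1\le L\le\log n$, then
\[
\PP\bigg\{\Big|\frac1{\sqrt n}\sum_{j=1}^nV_j\Big|>5\|V_1\|_{L^6}\sqrt L\bigg\}\le e^{-L}.
\]
\end{lemma}

{\sc Proof.} Scale so that $\|V_1\|_{L^6}=1$. Let $\lambda=\frac12\sqrt{L/n}$ and $B=\{\max_j|\lambda V_j|\le1\}$. Since $e^u\mathbf 1\{|u|\le1\}\le1+u+u^2$ for all real $u$, independence gives
$\E[e^{\pm\lambda\sum_jV_j}\mathbf 1_B]\le(1+\lambda^2)^n\le e^{L/4}$.
Applying Markov's inequality to this bound and to $\PP(B^c)$,
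\[
\PP\Big\{\Big|\sum_jV_j\Big|>5\sqrt{nL}\Big\}\le2e^{L/4-5L/2}+n\lambda^6=2e^{-9L/4}+\frac{L^3}{64n^2}\le e^{-L}.
\]
The last step uses $L\ge1$ and $L^3\le6e^L\le6n$. \hfill$\square$

\bigbreak
{\sc Proof of Theorem \ref{main}.}
Condition on the first half, so that $b=\tb$, $w=w(b)$ and $\Delta$ are fixed. Put
\[
U_j=(x_j^T\Delta)\,\big(x_j^T(2b-\Delta)\big)\,(x_j^Tb)\,(x_j^Tw).
\]
The first two factors multiply to $(x_j^Tb)^2-(x_j^T\bs)^2$, so (\ref{estimator}) and (\ref{ZR}) give $R_k=\sqrt n\,\Delta_k+n^{-1/2}\sum_jU_j$. By (\ref{H}) and (\ref{w}),
\[
\E U_j=2\Delta^TH(b)w-b^TH(\Delta)w=-\Delta_k-b^TH(\Delta)w .
\]
Therefore
\begin{equation}\label{identity}
R_k=-\sqrt n\;b^TH(\Delta)w+\frac1{\sqrt n}\sum_{j=1}^n(U_j-\E U_j).
\end{equation}
We have $\|\Delta\|\le\|\beta\|/2\le\|b\|$ and $\|w\|\le1/(2\|b\|^2)$. The first term of (\ref{identity}) is thus bounded in absolute value by $3\sqrt n\,\|\Delta\|^2\|b\|\|w\|\le3\sqrt n\,\|\Delta\|^2/\|\beta\|$.

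For the second term, a standard normal $g$ has $\|g\|_{L^{24}}^4=(23!!)^{1/6}<83$. H\"older's inequality for the four factors of $U_j$ gives
\begin{equation}\label{holder}
\|U_j-\E U_j\|_{L^6}\le2\cdot83\,\|\Delta\|\,\|2b-\Delta\|\,\|b\|\,\|w\|\le250\|\Delta\| .
\end{equation}
Lemma \ref{scalar} now yields (\ref{mainbound}). \hfill$\square$

\bigbreak
{\sc Proof of Corollary \ref{cor}.}
On $\cE$, (\ref{A1}) gives $\|\Delta\|/\|\beta\|\le C_0/\sqrt K\le1/2$, and (\ref{A3}) gives $\|\Delta\|\lesssim\sqrt{\log p/n}$. By Theorem \ref{main},
\begin{equation}\label{plug}
\PP\bigg\{|R_k|>C\bigg(\frac{\log p}{\sqrt{sn}}+\sqrt{\frac{L\log p}n}\bigg)\ \bigg|\ \cE\bigg\}\le e^{-L}.
\end{equation}

\textbf{(i)} Take $L=\log n$ and add (\ref{PE}). Since $s\le\sqrt n$ by (\ref{A1}), condition (\ref{A2}) gives $\log p=o(n^{3/4})$. Hence both terms of $\epsilon_n$ tend to zero.

\textbf{(ii)} If $s\log n=O(\log p)$, the second term of $\epsilon_n$ is bounded by a multiple of the first. If $n\ge p^2\log p$, monotonicity of $t/\sqrt{\log t}$ on $[2,\infty)$ gives $n/\sqrt{\log n}\ge p^2\sqrt{(\log p)/3}$, so the second term is $O(\sqrt n/p^2)$.

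\textbf{(iii)} Take $L=\ell$ in (\ref{plug}) and use $e^{-\ell}\le1/n+e^{-s}$. Add (\ref{PE}) for the unconditional statement. \hfill$\square$

\bigbreak
This completes the proof of the expansion. The remaining two proofs concern its sharpness and its application.

\bigbreak
{\sc Proof of Proposition \ref{lower}.}
The tuning of TWF is the same for all $s$-sparse signals of norm $\sqrt s$. By Theorem \ref{minimax}, one of these signals satisfies $\|\Delta\|\ge c_0\sqrt{\gamma\log p/n}$ with probability at least $1/6$. By (\ref{PE}), for large $n$ this inequality and $\cE$ hold together with probability at least $1/10$. Condition on a first half for which both hold, and keep the notation of the proof of Theorem \ref{main}.

Let $A=\|\Delta\|\,\|2b-\Delta\|\,\|b\|\,\|w\|$. Since $\|2b-\Delta\|\ge\|b\|$, (\ref{w}) gives $A\ge\|\Delta\|/6$. The variable $U_j/A$ is a product of four jointly Gaussian standard normals, and its variance is a continuous function of their correlation matrix. This variance is never zero, because a product of nonzero linear forms is a nonconstant polynomial. The $4\times4$ correlation matrices form a compact set, so $v:=\operatorname{Var}(U_j)^{1/2}\ge c_1A$ for an absolute constant $c_1>0$.

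By the first inequality in (\ref{holder}), $\E|U_j-\E U_j|^3/v^3$ is bounded by an absolute constant. Apply Theorem \ref{BE} to the sum in (\ref{identity}), using the tail whose sign agrees with the first term of (\ref{identity}). For large $\ell$ we get
\[
\PP\big\{|R_k|>\tfrac12v\sqrt\ell\ \big|\ \text{first half}\big\}\ge1-\Phi(\sqrt\ell/2)-C/\sqrt n\ge e^{-\ell/4},
\]
because $1-\Phi(t)\ge2e^{-t^2}$ for large $t$ and $n^{-1/2}\le e^{-\ell/2}$. As $v\ge c_1\|\Delta\|/6$, the first claim follows with $c=c_0c_1\sqrt\gamma/12$. The second follows from $\epsilon_n''\le(60+M)e^{-\ell/2}$. \hfill$\square$

\bigbreak
{\sc Proof of Theorem \ref{swap}.}
Let $\cE_i$ be the event (\ref{event}) for half $i$. Let $b_i$ be the element of $\{\tb_i,-\tb_i\}$ nearer to $\beta$, which depends on half $i$ only. On $\cE_1\cap\cE_2$ each $b_i$ makes an angle of at most $\pi/6$ with $\beta$, so $b_1^Tb_2>0$ and $(\tb_1,\tb_2,\bs)=\pm(b_1,b_2,\beta)$. A common change of sign negates $\hat\beta_{ik}$ and $Z_{ik}$ and preserves $\tau_i$, so it preserves the events in the theorem. We therefore use $(b_1,b_2,\beta)$ in place of $(\tb_1,\tb_2,\bs)$ and work on $\cE_1\cap\cE_2$. By (\ref{PE}) this excludes probability at most $2\epsilon_n''-8/n$.

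\textbf{(i)} By (\ref{plug}), $|R_{1k}|,|R_{2k}|\le\epsilon_n$ outside a further event of probability at most $2/n$. The quantity to be bounded is $|aR_{1k}+(1-a)R_{2k}|$, and $0\le a\le1$.

\textbf{(ii)} The terms $Z_{1k}$ and $Z_{2k}$ are dependent, so we compare them with their versions at the signal. Write $\rho=\sqrt{\log p/n}$, $\tau=\tau(\beta)\asymp s^{-1/2}$ and $q_b(x)=(x^Tb)(x^Tw(b))$. The identity
\[
w(b_i)-w(\beta)=\tfrac12H(b_i)^{-1}\big[H(b_i)-H(\beta)\big]H(\beta)^{-1}e_k
\]
gives $\|w(b_i)-w(\beta)\|\lesssim\rho s^{-3/2}$ on $\cE_i$. H\"older's inequality in $x\sim N(0,I_p)$ then gives $\|q_{b_i}-q_\beta\|_{L^6}\lesssim\rho/s$. Since $\tau(b)=\|q_b\|_{L^2}$, and $\sqrt2\,\tau_{\sw}$ lies between $\tau_1$ and $\tau_2$,
\begin{equation}\label{weights}
|\tau_i-\tau|\lesssim\rho/s,\qquad|\sqrt2\,\tau_{\sw}-\tau|\lesssim\rho/s,\qquad|a-\tfrac12|\lesssim\rho/\sqrt s .
\end{equation}
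Let $S_i$ be $Z_{ik}$ with $q_{b_i}$ replaced by $q_\beta$, and let $\hat\tau^2$ be the average of $q_\beta(x_j)^2$ over all $2n$ observations. Conditioning on the design shows that $G=(S_1+S_2)/(\sqrt2\,\sigma\hat\tau)$ is exactly standard normal. Furthermore,
\begin{align*}
\sqrt n(\hat\beta_k^{\sw}-\beta_k)-\sigma\tau_{\sw}G
={}&a(R_{1k}+Z_{1k}-S_1)+(1-a)(R_{2k}+Z_{2k}-S_2)\\
&+(a-\tfrac12)(S_1-S_2)+\sigma\big(\hat\tau/\sqrt2-\tau_{\sw}\big)G .
\end{align*}
Apply Lemma \ref{scalar} with $L=\log n$ to $Z_{ik}-S_i$ given half $i$, to $S_1-S_2$, and to $\hat\tau^2-\tau^2$. With the Gaussian tail bound for $G$, this shows that outside a further event of probability at most $5/n$,
\begin{gather*}
|Z_{ik}-S_i|\lesssim\frac{\rho\sqrt{\log n}}s\quad(i=1,2),\qquad
|S_1-S_2|\lesssim\sqrt{\frac{\log n}s},\\
|\hat\tau-\tau|\le\frac{|\hat\tau^2-\tau^2|}{\tau}\lesssim\sqrt{\frac{\log n}{sn}},\qquad
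|G|\le\sqrt{2\log n}.
\end{gather*}
Combining these with (\ref{weights}) and part (i), we obtain
\[
\PP\Big\{\big|\sqrt n\,|\hat\beta_k^{\sw}-\bs_k|-\sigma\tau_{\sw}|G|\big|\le\bar\epsilon_n,\ \cE_1\cap\cE_2\Big\}\ge1-2\epsilon_n''.
\]
Intersecting with $\{|G|\le r\}$ proves the coverage bound.

Finally, suppose $s\to\infty$ and $\log p=o(\sqrt n)$. Then $\epsilon_n''\to0$. Since $s\le\sqrt{n/\log p}$ by (\ref{A1}), on $\cE_1\cap\cE_2$ we also have
\[
\frac{\bar\epsilon_n}{\sigma\tau_{\sw}}\lesssim\frac{\log(np)}{\sqrt n}+\sqrt{\frac{s\log p\,\log n}n}\to0 .
\]
Hence $\sqrt n\,|\hat\beta_k^{\sw}-\bs_k|/(\sigma\tau_{\sw})-|G|\to0$ in probability, which proves the last claim. \hfill$\square$

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}

We state the three published results quoted above. None is used in the proof of Theorem \ref{main}. The first supplies the probability of the hypothesis (\ref{event}), and the other two are used only for Proposition \ref{lower}.

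\begin{theorem}[{\cite[Theorem 3.1]{CLM}}]\label{twf}
There are absolute constants $K,C,\mu_0>0$ with the following property. Let $\tb^{(t)}$ be the $t$-th TWF iterate from $n$ observations of (\ref{model}), with step size $\mu\le\mu_0$ and thresholds as specified in \cite{CLM}. If $n\ge K(1+\sigma^2/\|\beta\|^4)s^2\log(np)$, then for each $t\ge1$,
\[
\min_\pm\|\tb^{(t)}\pm\beta\|\le\frac16\Big(1-\frac\mu{16}\Big)^t\|\beta\|+\frac{C\sigma}{\|\beta\|}\sqrt{\frac{s\log p}n}
\]
with probability at least $1-46/n-10e^{-s}-t/(np^2)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.2]{CLM}, after \cite{LM}}]\label{minimax}
There are absolute constants $C,c_0>0$ such that, if $n\ge C(1+\sigma^2/R^4)s\log(ep/s)$, every estimator $\tb$ based on $n$ observations of (\ref{model}) satisfies
\[
\sup_{\|\beta\|=R,\ \|\beta\|_0=s}\PP\bigg\{\min_\pm\|\tb\pm\beta\|\ge\frac{c_0\sigma}R\sqrt{\frac{s\log(ep/s)}n}\bigg\}\ge\frac15 .
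\]
\end{theorem}

\begin{theorem}[{Berry--Esseen; \cite[Section XVI.5]{Feller}}]\label{BE}
If $V_1,\dots,V_n$ are i.i.d.\ with mean zero and variance $v^2>0$, then
\[
\sup_t\bigg|\PP\Big\{\frac1{v\sqrt n}\sum_{j=1}^nV_j\le t\Big\}-\Phi(t)\bigg|\le\frac{3\,\E|V_1|^3}{v^3\sqrt n}.
\]
\end{theorem}

\end{document}
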